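\documentclass[a4paper,twocolumn,prl,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\ccr}[1]{c_{\mathrm{cr}}^{(#1)}}

\begin{document}

\title{A Short Proof of Sequential Desynchronization in Globally Coupled Neurons with Partial Reset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron driven past its threshold may keep a fraction $c$ of the excess charge. Kirst, Geisel and Timme found that raising $c$ destabilizes clusters of jointly firing neurons one size after another. We give a short proof for identical oscillatory neurons with instantaneous all-to-all excitation of subthreshold total strength. For any rise function of positive slope and curvature, each firing event shrinks the spread of the timing errors between intact clusters, which makes the asynchronous state stable. For the convex logarithmic rise function, the slope of one chord decides whether a cluster holds together and gives all bifurcation points in order. For this rise function, the same chord shows that beyond the last bifurcation every initial condition with distinct phases converges to the asynchronous state.
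\end{abstract}

\maketitle

Whether a population of neurons fires together depends on what each cell retains of its input after a spike. In the classical model of Mirollo and Strogatz \cite{MS}, all charge in excess of the threshold is discarded. Kirst, Geisel and Timme \cite{KGT} let a fraction $c$ of it survive, to represent charge left on the dendrite. They found a sequence of bifurcations in which clusters lose stability as $c$ grows, the largest first, until only asynchronous firing is stable.

Their analysis treats the asynchronous state through the Jacobian of the firing map and the Enestr\"om--Kakeya theorem. It treats clusters through a return map, composed along a firing sequence and tested on a family of intervals. Kirst and Timme \cite{KT} gave a detailed derivation within a theory of more general rise and reset functions. There each cluster is first replaced by a single oscillator, the reduced network is linearized, and the decay of clusters is then studied separately.

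This Letter derives the transition from two elementary inequalities, without matrices or any quoted stability result. The first says that every firing event contracts the spread of the phase errors between clusters. The second compares chords of the function $x^{c}$ and controls the distances inside a cluster. Together they give nonlinear stability. They also give global convergence beyond the last bifurcation, which was seen in simulations \cite{KGT,KT} and of which we know no earlier proof.

Several ingredients are borrowed. The construction of the asynchronous state, the use of convexity within a cluster and the test at a distance of one spike come from \cite{KGT}. The preservation of firing order and the separation of effects between and within clusters appear in \cite{KT}. That spikes act affinely on the phase for a logarithmic rise function goes back to \cite{MS}. Following the extreme components of a perturbation is standard in consensus problems \cite{Moreau} and was applied to synchronous spiking by Timme and Wolf \cite{TW}. Mauroy and Sepulchre \cite{Mauroy} proved contraction of the leaky integrate-and-fire firing map in a different norm.

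The network consists of $N\ge2$ neurons with phases $\phi_i$, $\dot\phi_i=1$, and potentials $u_i=U(\phi_i)$. The rise function $U$ is smooth on $[0,1]$, with $U(0)=0$, $U(1)=1$, $U'>0$ and $U''>0$. A spike instantly raises the potentials of all other neurons by $\eps>0$ (called $\tilde\eps$ in \cite{KGT}), where $(N-1)\eps<1$. An \emph{avalanche} starts when a potential reaches $1$. Each neuron that is at $u\ge1$, or is lifted there, sends one spike. When no further neuron is recruited, the senders are reset by $u\mapsto c(u-1)$, with $c\in[0,1]$.

The outcome does not depend on the order of delivery, so we deliver spikes one at a time, highest potential first. The instant just before a neuron's spike is delivered is its \emph{turn}. After an avalanche of size $a$,
\begin{equation}
u\le(a-1)\eps\ \text{ for members},\quad u\ge a\eps\ \text{ for the rest}.
\label{queue}
\end{equation}
The neurons thus form a queue, and the members of an avalanche go to its back in unchanged order (ties keep their previous order). Hence \emph{between two successive turns of a neuron, every other neuron spikes exactly once}. For $c>0$, distinct phases stay distinct. The \emph{leader} of a cluster or avalanche is its foremost member.

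A \emph{cluster state} is a periodic orbit whose avalanches run cyclically through the blocks, or clusters, of a fixed partition of the neurons. In the asynchronous or \emph{splay} state all clusters are single neurons and the spikes are equally spaced. As in \cite{KGT}, the stability of a cluster concerns firing together, not equality of phases. We call a cluster state \emph{stable} if every sufficiently small perturbation, applied between avalanches, preserves the sequence of avalanches forever, and the waiting times between them converge exponentially to the unperturbed ones. It is \emph{unstable} if arbitrarily small perturbations make a cluster split. The result of \cite{KGT} then reads as follows.

\medskip
\noindent\textbf{Theorem.}
(i) For every such $U$ and every $c\in[0,1]$, a splay state exists. It is stable and linearly stable.

Now let $U=U_b$, where $U_b(\phi)=b^{-1}\ln[1+(e^b-1)\phi]$ and $b<0$. For each $a\in\{2,\dots,N\}$ there is a number $\ccr{a}$ with the following properties.

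(ii) If $c\le\ccr{a}$, the members of any avalanche of size $a$ fire together again at their next turns. If $c>\ccr{a}$, an avalanche of size $a$ started by a single neuron recurs only finitely many times in succession. Any cluster state whose largest cluster has size $a$ is stable for $c<\ccr{a}$ and unstable for $c>\ccr{a}$.

(iii) $\ccr{a}$ is the only solution $c\in[0,1]$ of
\begin{equation}
e^{b(1-[N-a+c(a-1)]\eps)}\,(e^{-b\eps}-1)=e^{-bc\eps}-1 .
\label{implicit}
\end{equation}
Moreover,
\begin{equation}
0<\ccr{N}<\ccr{N-1}<\dots<\ccr{2}<1,
\label{order}
\end{equation}
and $\ccr{2}\to0$ as $b\to-\infty$ at fixed $N$ and $\eps$.
\medskip

We begin with the asynchronous state. An avalanche of size $a<N$ moves the phase of a nonmember to $H_a(\phi)=U^{-1}(U(\phi)+a\eps)$. For the existence argument only, extend $U$ linearly beyond $1$, and put $\phi_1=\sigma$ and $\phi_{l+1}=H_1(\phi_l)+\sigma$. Then $\phi_N=U^{-1}((N-1)\eps)<1$ at $\sigma=0$, and $\phi_N>1$ at $\sigma=1$. So $\phi_N=1$ for some $\sigma>0$. For this $\sigma$ we have $\phi_l<H_1(\phi_l)<\phi_{l+1}\le1$. The spike of neuron $N$ therefore recruits nobody, and after a time $\sigma$ the configuration reappears with shifted labels. This is a splay state.

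Its stability follows from an estimate that holds for clusters of any sizes. By convexity and compactness there is a $\kappa<1$ such that, for all $a<N$ and $U(\phi)+a\eps\le1$,
\[
0<H_a'(\phi)=U'(\phi)/U'(H_a(\phi))\le\kappa .
\]
Compare two trajectories that run through the same clusters in the same order. Just before corresponding avalanches, let $\delta_s$ be the difference between the two leader phases of cluster $s$, and let
\[
D=\max_s\delta_s-\min_s\delta_s .
\]
The cluster about to fire has its leader at threshold in both trajectories, and that leader is reset to the same value in both. Its $\delta_s$ is thus zero before and after the avalanche. In particular, $\min\delta_s\le0\le\max\delta_s$ and all $|\delta_s|\le D$. By the mean value theorem, the avalanche multiplies every other $\delta_s$ by a factor in $(0,\kappa]$. So all new values lie between $\kappa\min\delta_s$ and $\kappa\max\delta_s$. Waiting for the next avalanche adds a common constant to them, whence
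\begin{equation}
D_{\mathrm{next}}\le\kappa D .
\label{contract}
\end{equation}
This constant is the difference of the two waiting times. It cancels one of the $\delta_s$, so its modulus is at most $\kappa D$.

Now let one trajectory be a cluster state and the other a small perturbation of it. In the cluster state, all nonmembers of an avalanche remain below threshold, by a margin that is uniform because of periodicity. As long as the avalanches agree, (\ref{contract}) keeps the errors of the leaders within this margin, so the next perturbed avalanche cannot recruit from another cluster. We conclude:

\smallskip
$(*)$ \emph{After a small perturbation of a cluster state, the first change in the sequence of avalanches can only be a split. If no cluster splits, the waiting times converge exponentially.}
\smallskip

Single neurons cannot split, so the splay state is stable. It is a fixed point of the firing map, which takes the state before one spike to the cyclically relabeled state before the next. By (\ref{contract}), this map is locally a $\kappa$-contraction in the norm $D$, so the eigenvalues of its linearization have modulus at most $\kappa$. This proves (i).

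When does a cluster split? For $U=U_b$, use the variable
\[
x=e^{b(u-1)},\qquad\text{and put}\quad r=e^{-b\eps}>1 .
\]
Between avalanches $x=e^{-b}[1+(e^b-1)\phi]$, so all neurons move down toward the threshold $x=1$ at the same speed. A spike divides $x$ by $r$, and the reset is $x\mapsto e^{-b}x^c$. At the turn of a neuron, the next $a-1$ neurons in the queue all follow it in the same avalanche exactly when their coordinates satisfy
\begin{equation}
x_k\le r^k,\qquad k=1,\dots,a-1 .
\label{aval}
\end{equation}

Suppose that a neuron is at $x=y\le1$ at its turn, and that exactly $a-1$ neurons follow it in its avalanche, one of them being at $x=z$. Each of the two receives $a-1$ more spikes and is reset. Both then receive $N-a$ spikes before the next turn of the first. Free motion does not change their distance, so at that turn
\begin{equation}
z'-y'=K_a\,(z^c-y^c),\qquad K_a=e^{-b}\,r^{-c(a-1)-(N-a)} .
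\label{gap}
\end{equation}
The timing and grouping of the other spikes do not enter. The relevant number is the slope of the chord of $K_ax^c$ over $[1,r]$,
\[
\lambda_a=K_a\,\frac{r^c-1}{r-1}.
\]
Since $x^c$ is concave, the slope of a chord cannot increase when an endpoint moves to the right. Hence
\begin{align}
K_a(z^c-1)&\le\lambda_a(z-1)&&\text{for } z\ge r,\label{upper}\\
K_a(z^c-y^c)&\ge\lambda_a(z-y)&&\text{for } y\le1,\ y\le z\le r.\label{lower}
\end{align}

Apply (\ref{gap}) to the leader of an avalanche of size $a$, for which $y=1$. If $\lambda_a\le1$, then $y'\le1$, (\ref{aval}) and (\ref{upper}) give
\[
x_k'\le1+K_a(r^{kc}-1)\le r^k ,
\]
so the members fire together again. If $\lambda_a>1$ and a single neuron starts the avalanche, then $1<x_1\le r$. By (\ref{lower}), each recurrence multiplies $x_1-1$ by at least $\lambda_a$. But (\ref{aval}) requires $x_1\le r$ each time, so the recurrences must end.

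Consider now a cluster state with largest cluster size $a\ge2$. If $\lambda_a>1$, then $c>0$, and any small perturbation with distinct phases makes every avalanche start from a single neuron. The largest cluster cannot recur forever, so by $(*)$ some cluster splits.

If $\lambda_a<1$, the same inequality holds for all smaller sizes, because $\lambda_{a+1}=r^{1-c}\lambda_a$. Take any cluster of the state, of size $a'\ge2$. At the successive turns of its leader, the coordinate $z$ of a member is a periodic orbit of the nondecreasing map $z\mapsto1+K_{a'}(z^c-1)$, and hence a fixed point. By (\ref{upper}) this forces $z<r$. So (\ref{aval}) holds strictly, and a small perturbation leaves the first round of avalanches intact. As shown above, no cluster splits afterwards, and $(*)$ gives stability. (For $\lambda_a=1$, this last step still gives stability against the small perturbations that leave the first round intact.)

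To obtain (ii) and (iii), it remains to solve $\lambda_a=1$, which is Eq.~(\ref{implicit}). With $G=e^{-b[1-(N-1)\eps]}>1$ we have
\begin{equation}
\lambda_a=G\,r^{(1-c)(a-2)}\,\frac{1-r^{-c}}{1-r^{-1}} .
\label{lambda}
\end{equation}
Thus $\lambda_a=0$ at $c=0$ and $\lambda_a=G>1$ at $c=1$. Since $1-r^{-c}$ is positive and concave on $(0,1]$, the function $\ln\lambda_a$ is concave there, and so it is positive between any of its zeros and $c=1$. It therefore has exactly one zero $\ccr{a}\in(0,1)$, with $\lambda_a<1$ below it and $\lambda_a>1$ above it. At this zero $\lambda_{a+1}=r^{1-c}>1$, which gives (\ref{order}). Finally, for $a=2$ Eq.~(\ref{lambda}) yields
\[
\ccr{2}=\frac{1}{b\eps}\ln\!\left[1-e^{b[1-(N-1)\eps]}(1-e^{b\eps})\right],
\]
which tends to $0$ as $b\to-\infty$. This completes the proof of the theorem. $\square$

The mechanism identified in \cite{KGT} can be read off from $K_a$. A spike from outside a cluster arrives after the reset and shrinks the distances within the cluster by the factor $1/r$. A spike from inside arrives before the reset and contributes only $1/r^{c}$. Enlarging a cluster by one neuron trades one factor of the first kind for one of the second, so large clusters fail first.

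The same inequalities give more than the theorem asserts, because they also apply when avalanches keep merging and splitting.

\medskip
\noindent\textbf{Proposition.}
Let $U=U_b$ with $b<0$, and let $c>\ccr{2}$. A trajectory with pairwise distinct initial phases has only finitely many avalanches of size greater than one. It converges exponentially to a splay state, up to a shift in time.
\medskip

To see this, fix a neuron $i$ and its successor $j$ in the cyclic firing order, and let $d_n=x_j-x_i$ at the $n$th turn of $i$. Call this turn \emph{tight} if $j$ follows $i$ in the same avalanche and $d_n\le r-1$. By (\ref{aval}), every avalanche of size greater than one begins with a tight turn of its leader.

Suppose that turn $n+1$ is tight, and assume first that $i$ was the last member of its avalanche at turn $n$. Then $j$ leads the next avalanche, of size $a$ say. This avalanche does not contain $i$, since $i$ would be its last member and turn $n+1$ would not be tight. By (\ref{queue}), just after it $x_j-x_i\ge e^{-b}r^{-a}(r-1)$. Another $N-1-a$ spikes precede the turn of $i$, so $d_{n+1}\ge G(r-1)>r-1$, a contradiction.

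Hence $j$ followed $i$ in the same avalanche at turn $n$, so that $x_i\le1$ and $x_i<x_j\le r$ at that turn. Now (\ref{gap}), (\ref{lower}) and $\lambda_a\ge\lambda_2>1$ give $d_{n+1}\ge\lambda_2d_n>0$, and turn $n$ was tight as well. By induction, a tight $n$th turn requires $0<\lambda_2^{\,n-1}d_1\le r-1$, which bounds $n$. Eventually all neurons therefore fire alone, and (\ref{contract}) gives convergence to the splay state with the same firing order. $\square$

In summary, for homogeneous all-to-all networks with $(N-1)\eps<1$, the contraction (\ref{contract}) governs the timing between clusters for every rise function with $U',U''>0$. For $U_b$, the single number $\lambda_a$ governs the fate of a cluster of size $a$. Beyond the last bifurcation, the splay states then attract all initial conditions without equal phases. This exception is necessary, since equal phases stay equal.

As in \cite{KGT}, part (ii) concerns those cluster states that exist, and not every cluster size need occur \cite{KT}. For other convex rise functions (\ref{contract}) remains valid, but distances within a cluster then depend in general on when the outside spikes arrive. We have not treated that case, for which bounds are given in \cite{KT}.

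\begin{thebibliography}{9}

\bibitem{MS} R. E. Mirollo and S. H. Strogatz, Synchronization of pulse-coupled biological oscillators, SIAM J. Appl. Math. \textbf{50}, 1645 (1990).

\bibitem{KGT} C. Kirst, T. Geisel, and M. Timme, Sequential desynchronization in networks of spiking neurons with partial reset, Phys. Rev. Lett. \textbf{102}, 068101 (2009); arXiv:0810.2749.

\bibitem{KT} C. Kirst and M. Timme, Partial reset in pulse-coupled oscillators, SIAM J. Appl. Math. \textbf{70}, 2119 (2010); arXiv:0812.1786.

\bibitem{Moreau} L. Moreau, Stability of multiagent systems with time-dependent communication links, IEEE Trans. Autom. Control \textbf{50}, 169 (2005).

\bibitem{TW} M. Timme and F. Wolf, The simplest problem in the collective dynamics of neural networks: Is synchrony stable?, Nonlinearity \textbf{21}, 1579 (2008); arXiv:0810.4472.

\bibitem{Mauroy} A. Mauroy and R. Sepulchre, Clustering behaviors in networks of integrate-and-fire oscillators, Chaos \textbf{18}, 037122 (2008).

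\end{thebibliography}

\end{document}
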